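\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hs}{\hat s}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qi}{Q_{\mathrm{in}}}
\newcommand{\Qo}{Q_{\mathrm{out}}}
\newcommand{\Ri}{R_{\mathrm{in}}}
\newcommand{\Ro}{R_{\mathrm{out}}}
\newcommand{\ys}{y^{\mathrm{start}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\begin{frontmatter}
\title{Information loss in feedforward social networks is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study layered networks of rational agents who estimate a parameter from Gaussian measurements and pass on only their estimates. Stolarczyk et al.\ asked which of these networks preserve all the information in the measurements. We show that when one finite pattern of connections is repeated from layer to layer, no algorithm can decide whether information is ever lost. The reason is that the weights chosen by rational agents can carry out an arbitrary computation. From any counter machine we construct a pattern that loses information if and only if the machine halts, whatever the variances of the measurements. With equal variances, the final estimate is worth either all $n$ measurements at every depth, or eventually fewer than $n^{\delta}$ of them, for any fixed $\delta>0$. For networks of finite depth, we show that detecting information loss is polynomial-time equivalent to polynomial identity testing.
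\end{abstract}
\end{frontmatter}

\section{Introduction}

Most of what we know reaches us second hand, as the conclusions of people who were themselves told the conclusions of others. How much of the original evidence survives? If everyone involved reasons perfectly, can we tell from the pattern of communication whether any of it will be lost?

The answer depends on the model. When agents take fixed averages of their neighbors' opinions, such questions reduce to linear algebra \citep{degroot}. Rational agents with discrete actions can discard much of the available evidence \citep{banerjee,bhw}, and with discrete signals their inferences can be NP-hard and even PSPACE-hard \citep{hazlaNP,hazlaPSPACE}. Models with Gaussian measurements and real-valued reports are the standard tractable alternative. Each rational estimate is then a linear combination of the measurements, and its weights can be found with polynomially many arithmetic operations \citep{mosseltamuz,mot,dasarathahe}.

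\citet{stolarczyk} studied such agents in feedforward networks, and called a network \emph{ideal} if its final estimate is as good as the best estimate based on all the measurements. They asked for graphical conditions that determine whether a network is ideal. They showed that a subgraph called a W-motif is necessary, but not sufficient, for information loss. For three layers they gave a complete algebraic criterion, which does not involve the variances. In a related iterative model on undirected graphs, \citet{mosseltamuz} asked which graphs lead to the optimal estimate.

Here we show that for deep feedforward networks there is no effective criterion. We consider networks in which the connections between consecutive layers are always given by the same finite directed graph, and prove that it is undecidable whether such a network is ideal at every depth. No algorithm can even separate networks that lose nothing from networks that lose almost everything. For a network of given finite depth, the question is equivalent to polynomial identity testing, a problem for which no efficient deterministic algorithm is known.

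As an example of the mechanism, let $x_1,x_2,x_3$ be independent measurements of a parameter $s$, and suppose that an agent receives the two estimates
\[
\hs_1=x_1+y\,(x_2-x_3),\qquad \hs_2=x_1+y'\,(x_2-x_3).
\]
The difference $x_2-x_3$ is pure noise. If $y\neq y'$, the agent cancels it and reports $x_1$. If $y=y'$, the agent has received the same estimate twice and can only repeat it. The coefficient of the noise in its report therefore records the outcome of an equality test. We will show that groups of agents can also copy, add and multiply such coefficients exactly. Every estimate remains linear in the measurements, and the computation takes place entirely in the weights.

The description of a rational estimate as the nearest point of an affine subspace appears in \citet{mosseltamuz}. The closest earlier construction we know is that of \citet{bateni}, in the regression model of \citet{kearns}. They compose nearest-point steps to evaluate certain expressions in a complex number, and so replace an agent with three parents by a network of agents with two. Simulation of machines is a familiar route to undecidability in dynamics \citep{moore,koiran}, including opinion dynamics in which the graph changes with the opinions \citep{chazelle}. In our setting the graph is fixed and the update rule is dictated by Bayes' rule, so only the wiring can be designed.

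\section{The Model}\label{sec:model}

We use the model of \citet{stolarczyk}. Agents are arranged in layers. Those in the first layer make independent measurements $x_v\sim\mathcal N(s,\sigma_v^2)$, with $0<\sigma_v^2<\infty$. Every other agent receives the estimates of some agents in the preceding layer and reports its maximum-likelihood estimate of $s$. This is also its posterior mean under a flat prior, and its minimum-variance unbiased linear estimate \citep{kay}. The network and the variances are known to all. A final agent receives all estimates from the last layer. The network is \textbf{ideal} if this agent's estimate equals the maximum-likelihood estimate based on all the measurements.

\paragraph{Stationary Networks}
By a \emph{graph} $G$ we mean a finite directed graph, with loops allowed, in which every vertex has an incoming and an outgoing edge. We say that $v$ \emph{listens to} $v'$ if there is an edge from $v'$ to $v$, and we write $n$ for the number of vertices. The network $G_t$ consists of $t$ layers followed by the final agent. Each layer has one agent for each vertex, and agent $v$ receives the estimates of those agents in the preceding layer that $v$ listens to. Thus the first $t$ layers are joined by copies of a single connectivity matrix. Equivalently, $n$ agents on $G$ repeatedly update their estimates using only the latest reports.

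\begin{defn}
For given variances, a graph $G$ is \textbf{lossless} if $G_t$ is ideal for every $t\geq1$.
\end{defn}

\paragraph{Estimates as Projections}
We regard linear combinations of the measurements as vectors, with covariance as the inner product. Let
\[
e_v=x_v/\sigma_v^2,\qquad u=\sum_v e_v .
\]
The $e_v$ are orthogonal, and a linear combination $f$ has mean $s\ip{f}{u}$. Vectors orthogonal to $u$ are therefore pure noise.

Suppose that the estimates received by an agent span a subspace $S$, and let $P_S$ be the orthogonal projection onto $S$. A vector $f\in S$ is unbiased when $\ip{f}{P_Su}=1$. By the Cauchy--Schwarz inequality the agent's estimate is $P_Su/\|P_Su\|^2$, and its precision (inverse variance) is $\|P_Su\|^2$. We call $P_Su$ the agent's \textbf{message}. It is a known, nonzero multiple of the estimate, so the model can be restated as follows: \emph{the first-layer messages are the $e_v$, and each later message is the projection of $u$ onto the span of the messages received.}

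Let $S_t$ be the span of the messages in layer $t$. Then $S_{t+1}\subseteq S_t$, and $G_t$ is ideal exactly when $u\in S_t$. The fraction of the total precision retained by the final agent,
\[
\rho_t=\|P_{S_t}u\|^2/\|u\|^2,
\]
is nonincreasing in $t$.

\paragraph{Example}
In the simplest W-motif, three measurements of unit variance produce the messages $e_1+e_2$ and $e_2+e_3$. The final precision is $8/3$ instead of $3$. An agent who could also recover the noise $x_2-x_1$ would obtain $e_1$, and hence $u$. Whether a network is ideal can thus depend on whether one particular noise term is still recoverable.

\begin{rem}
If agents used a fixed weight matrix $W$, then $S_t$ would be the row space of $W^{t-1}$. This space is constant for $t\geq n+1$, so any loss would be visible by layer $n+1$. Rational agents change their weights from layer to layer, even though the graph is fixed.
\end{rem}

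\section{Results}\label{sec:results}

We first describe how an agent acts on the noise in the messages it receives. Let $K$ and $E'$ be orthogonal subspaces with $E'\perp u$, and let $\bar e$ be a vector orthogonal to both with $\ip{\bar e}{u}\neq0$. We write $f\equiv f'$ if $f-f'\in K$. A message \textbf{encodes} the point $y\in E'$ if it is congruent to a nonzero multiple of $\bar e+y$.

\begin{prop}\label{prop:gate}
Suppose that the messages received by an agent consist of a spanning set of $K$, messages encoding $y^1,\dots,y^r$ with $r\geq 1$, and messages congruent to $d^1,\dots,d^l\in E'$ with $l\geq0$. Then the agent's message encodes the shortest vector in the affine space
\begin{equation}\label{eq:flat}
\aff(y^1,\dots,y^r)+\spn(d^1,\dots,d^l).
\end{equation}
\end{prop}

\begin{proof}
Write the space in Eq.~\eqref{eq:flat} as $y+F$, where $y$ is its shortest vector and $F\subseteq E'$ is a subspace. Then $y\perp F$, and the received messages span the orthogonal sum $K\oplus\R(\bar e+y)\oplus F$. Since $u\perp E'$, the projection of $u$ onto this sum is
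\[
P_Ku+\frac{\ip{\bar e}{u}}{\|\bar e\|^2+\|y\|^2}\,(\bar e+y). \qedhere
\]
\end{proof}

\subsection{Networks That Execute Programs}

The operation in Proposition~\ref{prop:gate} suffices for arbitrary computation. We write $[\,\cdot\,]$ for the indicator of a statement.

\begin{defn}
A \textbf{program} has variables $z_1,\dots,z_k$, all initially zero, and a finite list of assignments of the forms
\[
z\leftarrow 1,\qquad z\leftarrow z'+z'',\qquad z\leftarrow z'z'',\qquad z\leftarrow[z'=z''],
\]
where $z,z',z''$ are variables. A \textbf{round} executes the list once, in order, and rounds are repeated. The \textbf{stopping time} $T\geq1$ is the first round at whose end $z_1=0$. If there is no such round, $T=\infty$.
\end{defn}

\begin{theorem}\label{thm:sim}
From a program and an integer $N\geq1$ one can construct positive integers $m$ and $D$, depending only on the program, and a graph $G$ with $m+N$ vertices, such that:
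\begin{enumerate}[(a)]
\item For every choice of variances, $G_t$ is ideal if and only if $t\leq TD+1$.
\item If all variances are equal and $t>TD+1$, then $\rho_t<\dfrac{m+2}{m+N}$.
\end{enumerate}
The construction takes time polynomial in $N$ and the length of the program.
\end{theorem}

The proof is given in \ref{app:sim}. Intuitively, each variable is stored as the coefficient of a noise term in a message that travels around a cycle of length $D$. One trip around the cycle executes one round. Moving a coefficient from one noise term to another multiplies it by a factor that depends on the variances. However, an agent who weights several estimates by their precisions can be made to invert a coefficient. Applying the same factor between two inversions cancels it, and so a single graph works for all variances.

The remaining $N$ agents each mix their own measurement with that of a common hub, as in the example of an inconsistent estimate in \citet{stolarczyk}. The hub's measurement can be removed only with the help of one further noise term. This term travels around a second copy of the cycle, and receives weight zero exactly when the program stops.

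\subsection{Undecidability of Information Loss}

\begin{theorem}\label{thm:undec}
Fix a rational $\delta\in(0,1)$. No algorithm can decide which of the following holds for a graph $G$, even given that one of them does:
\begin{enumerate}[(a)]
\item $G$ is lossless for every choice of variances.
\item $G$ is lossless for no choice of variances, and for equal variances $\rho_t<n^{\delta-1}$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
A counter machine has finitely many counters and states $0,\dots,L$, where $0$ is the initial state and $L\geq 1$ is the halting state. In each non-halting state it either increments a counter, or tests a counter and decrements it if it is positive. The next state is determined by the current state and the outcome of the test, if any. The halting problem for Turing machines reduces to the question of whether a counter machine halts from empty counters \citep{minsky}.

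We write a program that performs one step of the machine in each round. One variable holds the state. For each counter, two variables hold the numbers of increments and decrements so far, and the counter is empty when these are equal. A variable that is never assigned supplies $0$, and other constants are sums of ones. An indicator $z$ is negated by $[z=0]$, and conjunctions are products. The program can therefore compute the indicator of each possible transition. The new state and the changes in the counts are sums of these indicators with nonnegative integer coefficients. The round ends by setting $z_1$ to the indicator that the new state is not $L$.

Thus $T<\infty$ exactly when the machine halts. Apply Theorem~\ref{thm:sim} with $N$ so large that $m+2\leq(m+N)^\delta$. The resulting graph satisfies (b) if the machine halts, and (a) if it does not.
\end{proof}

In particular, lossless graphs are not characterized by any effectively checkable condition on motifs, degrees or spectra. Nor can they be recognized by following the network for a prescribed number of layers.

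\begin{cor}
Let all variances be equal. There is no computable function $B$ such that every graph with $n$ vertices for which $G_{B(n)}$ is ideal is lossless.
\end{cor}

\begin{proof}
Whether $G_{B(n)}$ is ideal can be decided by exact rational arithmetic, so such a function would contradict Theorem~\ref{thm:undec}.
\end{proof}

\subsection{Ideal Networks of Finite Depth}

We next consider a single finite network, not necessarily stationary, with all its layers listed. \emph{Polynomial identity testing} (PIT) is the problem of deciding whether a circuit of additions, subtractions and multiplications over $\mathbb Z$ computes the zero polynomial.

\begin{theorem}\label{thm:pit}
Whether a feedforward network with rational variances is ideal can be decided in polynomial time with an oracle for PIT. Conversely, from an arithmetic circuit one can construct in polynomial time a network that is ideal exactly when the circuit computes zero, and another that is ideal exactly when it does not. Both networks have this property for every choice of variances.
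\end{theorem}

The proof is in \ref{app:pit}. Since PIT has a randomized polynomial-time algorithm, so does the recognition of ideal networks. On the other hand, suppose that either the ideal or the non-ideal networks were characterized by a certificate, such as a motif, that can be verified in deterministic polynomial time. Then PIT would lie in NP. By a theorem of \citet{ki}, either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent would have no polynomial-size arithmetic circuits. These lower bounds are believed to be true, so such a characterization may exist, but proving it would settle a major open problem in complexity theory.

\subsection{Dependence on the Measurement Variances}

Whether a three-layer network is ideal does not depend on the variances \citep[Corollary~1]{stolarczyk}. The networks in Theorem~\ref{thm:sim} share this property by design. In general, the dependence can be undecidable even for one fixed graph.

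\begin{prop}\label{prop:var}
For every recursively enumerable set $A$ of positive integers there are a graph $G$ and a vertex $v$ with the following property. If $\sigma_v^2=2q-1$ for a positive integer $q$, and all other variances equal $1$, then $G$ is lossless if and only if $q\notin A$.
\end{prop}

The idea is to let the program read a ratio of variances as its input. The proof is in \ref{app:var}.

\section{Conclusion}

Each agent in a Gaussian feedforward network solves a linear estimation problem. We have shown that a fixed pattern of such agents can nevertheless perform any computation, and that the survival of almost all of the information can depend on the outcome. Complete and effective criteria for lossless transmission can therefore exist only for restricted families of graphs.

These are worst-case results. They allow arbitrary variances, but rely on the model's assumptions that agents reason exactly and communicate without noise. Our graphs are directed and have vertices of large degree. They are also not strongly connected, since some agents repeat the same estimate forever and supply the noise terms used by the others. Precision cannot decrease along an edge, so in a strongly connected graph these supplies would have to be continually rebuilt. We do not know whether the problem remains undecidable in that case, or for the undirected graphs of \citet{mosseltamuz}.

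\appendix

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

We first show that the operation in Eq.~\eqref{eq:flat} can execute one round of a program. We then build the graph and follow its messages.

\subsection*{Gates and Circuits}

Let $E$ be a Euclidean space with an orthogonal basis $(\eps_j)_{j\in J}$, and let $\nu_j=\|\eps_j\|^2>0$. We call the indices \textbf{registers}. The \textbf{content} of register $j$ in a point $y=\sum_j y_j\eps_j$ is $y_j$.

A \textbf{gate} has one or more inputs and a possibly empty list of directions, each of the form $\eps_j$ or $\eps_i\pm\eps_j$ with $i\neq j$. Its output is the shortest vector in the space of Eq.~\eqref{eq:flat} formed from its inputs and directions. A gate with one input projects that input orthogonally to its directions. With no directions it repeats the input, and with directions $\eps_j$, $j\in A$, it \textbf{erases} the registers in $A$.

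A \textbf{circuit} is a sequence of levels of gates. The first level receives a single input point, each later gate takes its inputs from the preceding level, and the last level has one gate. Parallel branches can be given equal length by inserting repeating gates. The description of a circuit does not involve the numbers $\nu_j$.

Circuits commute with multiplication by scalars. When composing circuits in series we may therefore ignore positive scalar factors, and we say that a circuit \textbf{performs} an operation if its output is a positive multiple of the stated result. Whenever we use parallel branches, they consist only of projections of one common point, so no scalars are ignored within them.

We reserve three \textbf{scratch} registers $\alpha,\beta,\gamma$.

\begin{lem}\label{lem:ops}
Let $i,j,l$ be distinct non-scratch registers. Each operation below is performed, for all values of $(\nu_j)_{j\in J}$, by one circuit with a bounded number of gates. We assume that the scratch registers are zero and that some register not named in the operation is nonzero. Registers that are not named are left unchanged.
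\begin{enumerate}[(a)]
\item $(y_i,y_j)\mapsto(0,\,y_j\pm y_i)$, if $y_j\pm y_i\neq0$.
\item $(y_i,y_j)\mapsto(y_i,y_i)$, if $y_i\neq0$ and $y_j=0$.
\item $(y_i,y_j)\mapsto\big((y_i^{-1}\pm y_j^{-1})^{-1},\,0\big)$, if $y_i$, $y_j$ and $y_i^{-1}\pm y_j^{-1}$ are nonzero.
\item $(y_i,y_j,y_l)\mapsto\big(0,\,0,\,y_l+y_i[y_i=y_j]\big)$, if $y_i,y_j,y_l>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Steps 1--3 apply to arbitrary registers, including scratch registers, and do not require the scratch registers to be zero.

\emph{Step 1: Transfers.} Let $\kappa_{ij}=\nu_i/(\nu_i+\nu_j)$. The gate $M^\pm_{ij}$ with one input and direction $\eps_i\mp\eps_j$ subtracts from $y$ the vector
\[
\frac{\nu_iy_i\mp\nu_jy_j}{\nu_i+\nu_j}\,(\eps_i\mp\eps_j).
\]
Let $F^\pm_{ij}$ be this gate followed by the erasure of register $i$. Then
\begin{align*}
M^\pm_{ij}&:\ (y_i,y_j)\mapsto\big(\kappa_{ji}(y_i\pm y_j),\ \kappa_{ij}(y_j\pm y_i)\big),\\
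F^\pm_{ij}&:\ (y_i,y_j)\mapsto\big(0,\ \kappa_{ij}(y_j\pm y_i)\big).
\end{align*}

\emph{Step 2: Inversion.} Let $A$ be a set of one or two registers with nonzero contents, and suppose that $p=y-\sum_{j\in A}y_j\eps_j$ is nonzero. Parallel erasures produce from $y$ the points $p$ and $y_j\eps_j$, $j\in A$. Feed these to a gate with no directions. The shortest vector in the affine hull of nonzero orthogonal vectors $p_1,\dots,p_r$ is
\[
\frac{\sum_\mu p_\mu/\|p_\mu\|^2}{\sum_\mu 1/\|p_\mu\|^2}.
\]
The resulting circuit $I_A$ therefore performs
\begin{equation}\label{eq:inv}
y_j\mapsto\frac{\|p\|^2}{\nu_jy_j}\quad(j\in A),\qquad p\text{ unchanged}.
\end{equation}
In every use below, $p\neq0$ because of the unnamed nonzero register.

\emph{Step 3: Exact addition.} Suppose that $y_i=0$ and $y_j\neq0$. Then $F^+_{ij}$ multiplies $y_j$ by $\kappa_{ij}$ and changes nothing else. By Eq.~\eqref{eq:inv}, the sequence $I_{\{j\}},F^+_{ij},I_{\{j\}}$ acts as
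\begin{equation}\label{eq:div}
y_j\ \mapsto\ \frac{\|p\|^2}{\nu_jy_j}\ \mapsto\ \frac{\kappa_{ij}\|p\|^2}{\nu_jy_j}\ \mapsto\ \frac{y_j}{\kappa_{ij}} .
\end{equation}
Following $F^\pm_{ij}$ by this sequence gives (a). In particular, we can \emph{move} a nonzero content into any empty register without changing it.

\emph{Step 4: Rescaling.} Let $\mu,\mu'$ be distinct scratch registers, both empty. We can move the nonzero content of a non-scratch register to $\mu'$, apply $F^+_{\mu\mu'}$ or the corresponding sequence in Eq.~\eqref{eq:div}, and move it back. This multiplies or divides the content by $\kappa_{\mu\mu'}$.

\emph{Step 5: Copying.} Move $y_i$ to $\alpha$ and apply $M^+_{\alpha\beta}$. Registers $\alpha$ and $\beta$ now contain $\kappa_{\beta\alpha}y_i$ and $\kappa_{\alpha\beta}y_i$. Move these contents to $i$ and $j$, and then remove the two factors by Step 4. This gives (b).

\emph{Step 6: Sums of reciprocals.} By Step 4, multiply the content of $j$ by $\kappa_{\alpha\beta}/\kappa_{\beta\alpha}=\nu_\alpha/\nu_\beta$. Move the contents of $i$ and $j$ to $\alpha$ and $\beta$, and apply $I_{\{\alpha,\beta\}}$. In terms of the original contents, $\alpha$ and $\beta$ now hold $\theta/y_i$ and $\theta/y_j$, where $\theta=\|p\|^2/\nu_\alpha$. By Step 3 we can empty $\beta$ and leave $\theta(y_i^{-1}\pm y_j^{-1})$ in $\alpha$. Since $p$ has not changed, $I_{\{\alpha\}}$ replaces this by $(y_i^{-1}\pm y_j^{-1})^{-1}$. Moving the result to $i$ gives (c).

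\emph{Step 7: Equality test.} Divide the contents of $i$ and $j$ by $\kappa_{\alpha\gamma}$ and $\kappa_{\beta\gamma}$, respectively, and move them to $\alpha$ and $\beta$. Send the resulting point along two parallel branches. The first erases $\beta$ and applies $F^+_{\alpha\gamma}$, and the second erases $\alpha$ and applies $F^+_{\beta\gamma}$. Their outputs are
\[
p+y_i\eps_\gamma\qquad\text{and}\qquad p+y_j\eps_\gamma,
\]
where $p$ is the part of the point outside the scratch registers. Feed both to a gate with no directions. If $y_i\neq y_j$, their affine hull is $p+\R\eps_\gamma$ and the output is $p$. If $y_i=y_j$, the output is $p+y_i\eps_\gamma$. Finally, add $\gamma$ to $l$ by Step 3, which applies because the sum is positive. This gives (d).
\end{proof}

Now fix a program with variables $z=(z_1,\dots,z_k)$, and let $z^+$ denote their values after one further round. Let $J$ consist of registers $0,\dots,k$, loading registers $0',\dots,k'$, a flag register $*$, the scratch registers, and a bounded number of working registers. Put
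\[
y(z)=\eps_0+\sum_{j=1}^k(z_j+1)\,\eps_j,\qquad \ys=\sum_{j=0}^k\eps_{j'} .
\]
A point \textbf{represents} $z$ if it is a positive multiple of $y(z)$. We also let $\ys$ represent $z=0$.

\begin{lem}\label{lem:round}
There is a circuit $\Gamma$, of size linear in that of the program, whose first level is a single gate erasing $*$, and which has the following property for all values of the $\nu_j$. If its input represents $z$, then its output is $y^++f\eps_*$, where $y^+$ is a positive multiple of $y(z^+)$, and $f=0$ if and only if $z_1^+=0$.
\end{lem}

\begin{proof}
After the erasure, add register $j'$ to register $j$ for $j=0,\dots,k$, using Lemma~\ref{lem:ops}(a). Each sum is positive, and since $k\geq1$ some other register is nonzero. This leaves $y(z)$ unchanged and turns $\ys$ into $y(0)$. We normalize so that register $0$ contains $1$.

By Lemma~\ref{lem:ops}(a) and (b), we can copy positive contents into working registers, add them, and subtract them when the difference is positive. Part (d), applied to $(1,Y,1)$, gives $1+[Y=1]$. Part (c) gives
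\[
\varphi(Y):=Y^2+Y=\Big(\frac1Y-\frac1{Y+1}\Big)^{-1}
\qquad\text{and}\qquad
\frac Y2=\Big(\frac1Y+\frac1Y\Big)^{-1},
\]
the first being a case of Hua's identity. We can therefore multiply positive numbers, since $2YY'=\varphi(Y+Y')-\big(\varphi(Y)+\varphi(Y')\big)$.

Let $Y=z'+1$ and $Y'=z''+1$ be the stored operands of an assignment. For the four types of assignment, the values to be stored are
\begin{gather*}
1+1,\qquad (Y+Y')-1,\qquad (YY'+2)-(Y+Y'),\\
1+\big[(Y^2+Y'^2+1)-2YY'=1\big].
\end{gather*}
All intermediate values are positive. We compute the required value in a working register, erase the target register, move the value there, and erase the working registers. Register $0$ serves as the unnamed nonzero register in Lemma~\ref{lem:ops}, except when it is itself being copied, in which case register $1$ does.

After the last assignment, copy register $1$ to $*$, copy register $0$ to a working register $i$, and apply $F^-_{i*}$. This empties $i$ and leaves $\kappa_{i*}z_1^+$ in the flag register.
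\end{proof}

\subsection*{Construction of the Graph}

The graph consists of $N$ \textbf{leaves} $\ell_1,\dots,\ell_N$, the other vertices of Table~\ref{tab}, which we call \textbf{supporting}, and the \textbf{computing} vertices described below. Only leaves listen to leaves. Let $H_0$ be the span, and $u_0$ the sum, of the $e_v$ over all non-leaves $v$. Every message of a non-leaf lies in $H_0$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Vertex & Listens to & Message in layer $t\geq2$\\
\hline
$g$ & $g$ & $e_g$\\
$a_j$ & $a_j$ & $e_{a_j}$\\
$b_j$ & $b_j$ & $e_{b_j}$\\
$c_j$ & $a_j,\ b_j$ & $e_{a_j}+e_{b_j}$\\
$d^+_{ij}$ & $a_i,\ a_j$ & $e_{a_i}+e_{a_j}$\\
$d^-_{ij}$ & $a_i,\ b_j$ & $e_{a_i}+e_{b_j}$\\
$a$ (the hub) & $g$ & $e_g$\\
$b$ and $c$ & $a,\ b$ & $e_a+e_b+[t\geq3]\,e_g$\\
each leaf $\ell$ & $\ell,\ a$ & $e_\ell+e_a+[t\geq3]\,e_g$\\
$o$ & all non-leaves, including $o$ & $u_0$\\
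\hline
\end{tabular}
\caption{Supporting vertices and leaves. Here $i,j\in J$ and $i\neq j$.}
\label{tab}
\end{table}

The last column follows by induction on $t$. In every row but the last, the span of the received messages has a basis of sums of the $e_v$ over disjoint sets, and the projection of $u$ is the total of these sums. The vertex $o$ receives messages spanning a subspace of $H_0$ that contains $u_0=P_{H_0}u$, so its message is $u_0$.

Define
\begin{gather*}
K=\spn\big(e_g,\ e_a+e_b,\ e_{a_j}+e_{b_j}:j\in J\big),\\
\eps_j=\frac{x_{a_j}-x_{b_j}}{\sigma_{a_j}^2+\sigma_{b_j}^2},\qquad
h=\frac{x_a-x_b}{\sigma_a^2+\sigma_b^2}.
\end{gather*}
The vectors $\eps_j$ and $h$ are orthogonal to each other, to $K$ and to $u$, and $\nu_j=1/(\sigma_{a_j}^2+\sigma_{b_j}^2)$. Let $E$ be the span of the $\eps_j$, and let $E'=E\oplus\R h$. Subtracting projections onto $K$ gives
\[
e_{a_j}\equiv\eps_j,\qquad e_{b_j}\equiv-\eps_j,\qquad e_a\equiv h .
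\]
Hence in every layer $t\geq2$ the messages of $g$, $c$ and the $c_j$ span $K$, while those of $a_j$ and $d^\pm_{ij}$ are congruent to $\eps_j$ and $\eps_i\pm\eps_j$.

The computing vertices form two \textbf{tracks}, $Q$ and $R$. Track $Q$ consists of a vertex $\Qi$, one vertex for each gate of $\Gamma$ with $\Qi$ as the input, and a last gate $\Qo$ that repeats the output of $\Gamma$. Track $R$ consists of $\Ri$, a second copy of $\Gamma$, and a last gate $\Ro$ that erases $*$ from the output. The edges into these vertices are as follows.
\begin{itemize}
\item Every computing vertex listens to $g$, $c$ and all the $c_j$.
\item Each gate also listens to its inputs, to $a_j$ for each of its directions $\eps_j$, and to $d^\pm_{ij}$ for each of its directions $\eps_i\pm\eps_j$.
\item $\Qi$ also listens to $\Qo$, $\Ro$, $a_{0'},\dots,a_{k'}$ and $a_*$.
\item $\Ri$ also listens to $\Qo$, $\Ro$, $a_{0'},\dots,a_{k'}$ and the hub $a$.
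\end{itemize}
Every vertex has an incoming and an outgoing edge. The number $m$ of non-leaves is polynomial in the length of the program, and the graph can be written down in the time claimed.

Number the levels of each track $1,\dots,D$, so that $\Qi,\Ri$ are at level $1$ and $\Qo,\Ro$ are at level $D$. A computing vertex is \textbf{active} in layer $t$ if its level equals $t-1$ modulo $D$. Among the computing vertices, active ones receive messages only from active ones, and inactive ones only from inactive ones.

\subsection*{Messages of the Active Vertices}

Let
\[
\bar e=e_{\Qo}+e_{\Ro}+e_c+\sum_{j\in J}e_{c_j}.
\]
This vector is orthogonal to $K$ and $E'$, and $\ip{\bar e}{u}=\|\bar e\|^2>0$. We are thus in the setting of Proposition~\ref{prop:gate}.

\begin{lem}\label{lem:active}
In each layer $t$ with $2\leq t\leq TD+1$, every active vertex of $Q$ encodes a point of $E$, and every active vertex of $R$ encodes a point of $E'\setminus E$. If $T<\infty$, then in layer $TD+2$ both $\Qi$ and $\Ri$ encode points of $E$.
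\end{lem}

\begin{proof}
We show by induction on the round $r\leq T$ that in layer $(r-1)D+2$ the vertices $\Qi$ and $\Ri$ encode points
\begin{equation}\label{eq:ind}
y+\theta\eps_*\qquad\text{and}\qquad y+\theta'\eps_*+\eta h,\qquad\eta\neq0,
\end{equation}
where $\theta,\theta'\in\R$ and $y$ represents the variables at the start of round $r$.

In layer $2$, the message of a vertex is the sum of $e_v$ over the vertices it listens to. The messages of $\Qi$ and $\Ri$ are therefore congruent to $\bar e+\ys+\eps_*$ and $\bar e+\ys+h$. This is Eq.~\eqref{eq:ind} for $r=1$.

Assume Eq.~\eqref{eq:ind} for round $r$. By Proposition~\ref{prop:gate}, in each of the next $D-1$ layers an active vertex encodes the output of its gate. The first gates erase $*$, and so encode $y$ and $y+\eta h$. All directions lie in $E$ and $h\perp E$, so adding $\eta h$ to every input of a gate adds $\eta h$ to its output. Corresponding gates in the two copies of $\Gamma$ thus encode a point of $E$ and the same point plus $\eta h$. By Lemma~\ref{lem:round}, in layer $rD+1$ the vertices $\Qo$ and $\Ro$ encode
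\[
y^++f\eps_*\qquad\text{and}\qquad y^++\eta h,
\]
where $f=0$ exactly when $r=T$.

We apply Proposition~\ref{prop:gate} once more in layer $rD+2$. The hub now contributes only $e_g\in K$. The point $y^+$ is orthogonal to $h$, $\eps_*$ and $E_{\rm load}=\spn(\eps_{0'},\dots,\eps_{k'})$. For $\Qi$ the affine space is $y^++\spn(h,\eps_*)+E_{\rm load}$, whose shortest vector is $y^+$. For $\Ri$ it is
\[
y^++\big\{(1-\tau)f\eps_*+\tau\eta h:\tau\in\R\big\}+E_{\rm load}.
\]
Its shortest vector has no component in $E_{\rm load}$, and has
\[
\tau=\frac{\nu_*f^2}{\nu_*f^2+\eta^2\|h\|^2}.
\]
If $r<T$, then $\tau\eta\neq0$, and Eq.~\eqref{eq:ind} holds for round $r+1$. If $r=T$, then $\tau=0$, and both vertices encode $y^+\in E$.
\end{proof}

\subsection*{The Final Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The network $G_1$ is ideal. Let $2\leq t\leq TD+1$. The supporting vertices show that $S_t$ contains $K$, $E$ and $u_0$. Each track has an active vertex in layer $t$. By Lemma~\ref{lem:active}, one in $Q$ gives $\bar e\in S_t$, and one in $R$ then gives $h\in S_t$. The message of a leaf $\ell$ is congruent to $e_\ell+h$, so $e_\ell\in S_t$. Hence $u=u_0+\sum_\ell e_\ell\in S_t$, and $G_t$ is ideal.

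Now suppose that $T<\infty$, and let $U=H_0\cap h^\perp$. This space contains $K$, $E$, $\bar e$, and $e_v$ for every non-leaf $v$ other than $a$ and $b$. By Table~\ref{tab}, it contains the messages of all supporting vertices in layers $t\geq2$.

The same is true of the inactive computing vertices. Indeed, no computing vertex listens to $b$, and only $\Ri$ listens to $a$. Since $\Ri$ is active in layer $2$, the inactive messages in that layer lie in $U$. In later layers an inactive vertex receives only supporting and inactive messages, so the claim follows by induction.

In layer $TD+2$ the only active vertices are $\Qi$ and $\Ri$, and their messages lie in $U$ by Lemma~\ref{lem:active}. Since the spaces $S_t$ decrease, for all $t\geq TD+2$ we have
\begin{equation}\label{eq:after}
S_t\subseteq U\oplus\spn(e_{\ell_1}+h,\dots,e_{\ell_N}+h),
\end{equation}
where the sum is orthogonal. If $u$ belonged to the right-hand side, each $e_\ell+h$ would have coefficient $1$. This would give $\ip{u}{h}=N\|h\|^2\neq0$, whereas $u\perp h$. Thus $G_t$ is not ideal, which proves (a).

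For (b) we may take all variances equal to $1$, so that $\|u\|^2=m+N$ and $\|h\|^2=1/2$. The projection of $u$ onto $U$ is $u_0$, with squared length $m$. By symmetry among the leaves, its projection onto the second summand in Eq.~\eqref{eq:after} is a multiple of $\sum_\ell e_\ell+Nh$. That projection has squared length
\[
\frac{N^2}{N+N^2/2}<2 .
\]
Therefore $\rho_t<(m+2)/(m+N)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pit}}\label{app:pit}

Let EquSLP be the special case of PIT in which the circuit has no variables, and so computes an integer from the constant $1$. \citet{abkm} showed that an instance of PIT can be converted in polynomial time into an instance of EquSLP with the same answer, by substituting rapidly growing integers for the variables.

Given a network with rational variances, we can compute all messages and test whether the final one equals $u$ by Gram--Schmidt orthogonalization without normalization. This takes polynomially many field operations and zero tests. Store each number as a pair of nodes, numerator and denominator, in one growing integer circuit. Each field operation adds a bounded number of nodes, and each zero test is an instance of EquSLP. This proves the first claim.

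Conversely, take an instance of EquSLP. Represent each intermediate integer as a difference $X-Y$ of nonnegative integers. The sum, difference and product of $(X,Y)$ and $(X',Y')$ are represented by
\[
(X+X',\,Y+Y'),\qquad(X+Y',\,Y+X'),\qquad(XX'+YY',\,XY'+YX').
\]
One round of a program of linear length therefore computes the pair $(X,Y)$ for the output. End the round with $z_1\leftarrow[X=Y]$, and apply Theorem~\ref{thm:sim} with $N=1$. The network $G_{D+2}$ has polynomial size. For every choice of variances it is ideal exactly when $T\geq2$, that is, when $X=Y$. Negating the last indicator gives the second network.\qed

\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

Allow programs the additional assignment $z\leftarrow\nu_\alpha/\nu_\beta$. The value to be stored, $1+\kappa_{\alpha\beta}/\kappa_{\beta\alpha}$, is obtained from copies of register $0$ by Step 4 of Lemma~\ref{lem:ops} and an addition. This circuit does not depend on the variances, and the proofs of Lemma~\ref{lem:round} and Theorem~\ref{thm:sim} apply unchanged. Take $v=a_\beta$. With the stated variances, $\nu_\alpha=1/2$ and $\nu_\beta=1/(2q)$, so the new assignment is $z\leftarrow q$.

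There is a counter machine that, started with $q$ in its first counter and the others empty, halts exactly when $q\in A$ \citep{minsky}. Simulate it as in the proof of Theorem~\ref{thm:undec}, but test the first counter by comparing the number of its decrements with $q$ plus the number of its increments. The resulting graph does not depend on $q$, and it is lossless exactly when $q\notin A$.\qed

\end{document}
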